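\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\u{\mathbf{u}} \def\e{\mathbf{e}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\H{\mathbf{H}}
\def\I{\mathbf{I}} \def\M{\mathbf{M}} \def\N{\mathbf{N}} \def\S{\mathbf{S}}
\def\D{\boldsymbol{\Delta}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\Pr{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Error Bound for the\\ Data-aware Covariance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
The data-aware covariance estimator (DACE) of Chen, Yang, Zhao, Lyu, and King
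recovers a covariance matrix from a few randomly drawn entries of each data
vector. Its spectral norm guarantee was derived from exact fourth-moment
identities and a 22-term matrix expansion. We give a short proof that needs
neither. One additional draw alters a single row and column of the estimate,
so the Efron--Stein inequality bounds the matrix variance through the mean and
variance of a scalar sum. The proof yields the original theorem with all of its
constants, and in fact a smaller bound with one logarithmic factor fewer in the
range term.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rincipal} component analysis, discriminant analysis, and many
other learning methods start from a covariance matrix. When the data are
collected at remote sites, it may be too expensive to transmit them in full,
and the matrix has to be estimated from compressed vectors.
DACE~\cite{dace,icml} does this by sending $m$ entries of each vector, drawn
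with probabilities that favor large entries. Its main
guarantee~\cite[Theorem~2]{dace} bounds the spectral norm error for arbitrary
deterministic data.

The estimator is simple, but its analysis meets two difficulties. First, it is
quadratic in the draws and has a correction on the diagonal. Its matrix
variance is therefore a quartic expression, which~\cite{dace} expands into 22
terms and then regroups. Second, the useful bound on the individual summands
holds only with high probability, while the matrix Bernstein inequality applied
in~\cite{dace} assumes that it holds almost surely.

This paper resolves both difficulties with short arguments. The contributions
are as follows:
\begin{itemize}
\item First, we write the estimator in terms of the sampling counts. In this
form the diagonal correction is only a normalization, and unbiasedness is
immediate.
\item Second, we bound the matrix variance by examining the effect of one draw.
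This is the main simplification: no moment of the counts beyond the second is
computed.
\item Third, we complete the proof with the bounded differences inequality and
a cap on the eigenvalues of the summands. The cap justifies the Bernstein step
with no loss in the constants, and the resulting bound is smaller than the
original one.
\end{itemize}

\section{Problem Definition and Related Work}

\subsection{Notations and Problem Definition}

We write $[d]=\{1,\dots,d\}$ and let $\e_k$ be the $k$-th standard basis
vector. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the
Frobenius norm, and $\preceq$ is the semidefinite order. Logarithms are natural.

Fix $d\ge2$, $m\ge2$, $0<\alpha<1$, and data $\x_1,\dots,\x_n\in\R^d$. We take
the $\x_i$ to be nonzero, since a zero vector contributes nothing to the target
or to the estimate. The target is $\C=\frac1n\sum_i\x_i\x_i^T$. For each $i$,
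DACE draws indices $t_{1i},\dots,t_{mi}\in[d]$, all draws being independent,
with
\begin{equation}\label{eq:p}
\Pr(t_{ji}=k)=p_{ki}
=\alpha\frac{|x_{ki}|}{\|\x_i\|_1}+(1-\alpha)\frac{x_{ki}^2}{\|\x_i\|_2^2}.
\end{equation}
Let $\S_i\in\R^{d\times m}$ have columns $\e_{t_{ji}}/\sqrt{mp_{t_{ji}i}}$. Put
$\y_i=\S_i\S_i^T\x_i$ and $b_{ki}=1/(1+(m-1)p_{ki})$. The estimator
of~\cite{dace} is
\begin{equation}\label{eq:est}
\C_e=\frac1n\sum_{i=1}^n\M_i,\qquad
\M_i=\frac{m}{m-1}\Big[\y_i\y_i^T-\diag\big(b_{1i}y_{1i}^2,\dots,b_{di}y_{di}^2\big)\Big].
\end{equation}
The problem is to bound $\|\C_e-\C\|_2$ with high probability over the draws.

\subsection{Related Work}

The relevant literature falls into three groups.
\begin{itemize}
\item \emph{Covariance estimation from compressed vectors.} Azizyan,
Krishnamurthy, and Singh~\cite{aks} analyze independent random projections.
Pourkamali-Anaraki and Becker~\cite{pb} analyze uniform sampling after
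preconditioning. Both use matrix Bernstein inequalities. The closest work is
the conference paper~\cite{icml}, which introduced the data-aware scheme, and
its journal version~\cite{dace}. The estimator, Theorems~\ref{thm:unbiased}
and~\ref{thm:dace} below, and the plan of bounding a range and a variance are
theirs. We know of no earlier proof of Theorem~\ref{thm:dace} other than their
moment expansion.

\item \emph{Functions of independent variables.} We use the scalar inequalities
of Efron and Stein~\cite{es}, in the general form due to Steele~\cite{steele},
and of McDiarmid~\cite{mcd}. Matrix versions of the former are developed
in~\cite{pmt}, but we do not need them. Controlling the norm of a sampled
average by bounded differences is standard; see, for example, Drineas, Kannan,
and Mahoney~\cite{dkm}.

\item \emph{Truncated matrix sums.} The truncated matrix Bernstein inequality
of~\cite[Proposition~A.7]{hsss} has an extra term for the bias of truncation,
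and the matrix Fuk--Nagaev inequalities of~\cite{jmsw} have larger constants.
To keep the constants of~\cite{dace}, we insert the one-sided truncation of Fuk
and Nagaev~\cite{fn} into Tropp's proof of the matrix Bernstein
inequality~\cite{tropp}. Truncating the spectrum inside that argument is an
idea also used by Minsker~\cite{minsker}. We claim no novelty for this step
(Lemma~\ref{lem:bern}), and prove it for completeness.
\end{itemize}

\section{Our Proposal}

\subsection{Method}\label{sec:method}

Consider one data vector and drop the index $i$. Coordinates with $x_k=0$ are
never drawn and give zero rows and columns in $\M$ and $\x\x^T$. When
discussing one vector we delete them, so that every $p_k$ is positive.

Let $N_k$ be the number of draws equal to $k$, and let $\N=(N_k)_k$. Then
$y_k=x_kN_k/(mp_k)$. The definition of $b_k$ says that
\begin{equation}\label{eq:b}
1-b_k=(m-1)p_kb_k .
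\end{equation}
Substituting these two facts into Eq.~\eqref{eq:est} gives $\M=\M(\N)$, where
\begin{equation}\label{eq:counts}
M_{kl}(\N)=\frac{x_kx_l\,N_kN_l}{m(m-1)p_kp_l}\quad(k\ne l),\qquad
M_{kk}(\N)=\frac{b_kx_k^2\,N_k^2}{mp_k}.
\end{equation}
Raising one count $N_s$ changes only row and column $s$ of this matrix. Our
variance bound rests on this observation.

\subsection{Primary Provable Results}

The first two theorems are those of~\cite{dace}, where it is also assumed that
$m<d$. Throughout, $\eta,\delta\in(0,1)$ and $L=\log(2d/\delta)$.

\begin{theorem}\label{thm:unbiased}
$\E\,\M_i=\x_i\x_i^T$ for every $i$, and hence $\E\,\C_e=\C$.
\end{theorem}

\begin{theorem}\label{thm:dace}
With probability at least $1-\eta-\delta$,
\[
\|\C_e-\C\|_2\le\tfrac23RL+\sqrt{2\sigma^2L},
\]
where
\begin{align*}
R&=\max_{i\in[n]}\left[\frac{7\|\x_i\|_2^2}{n}
 +\log^2\!\Big(\frac{2nd}{\eta}\Big)\frac{14\|\x_i\|_1^2}{nm\alpha^2}\right],\\
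\sigma^2&=\sum_{i=1}^n\left[\frac{8\|\x_i\|_2^4}{n^2m^2(1-\alpha)^2}
 +\frac{4\|\x_i\|_1^2\|\x_i\|_2^2}{n^2m^3\alpha^2(1-\alpha)}
 +\frac{9\|\x_i\|_2^4}{n^2m(1-\alpha)}
 +\frac{2\|\x_i\|_1^2\|\x_i\|_2^2}{n^2m^2\alpha(1-\alpha)}\right]
 +\left\|\sum_{i=1}^n\frac{\|\x_i\|_1^2\,\x_i\x_i^T}{n^2m\alpha}\right\|_2 .
\end{align*}
\end{theorem}

In~\cite{dace}, the factor $\x_i\x_i^T$ in the last term is misprinted as
$\x_i\x_i^2$. We obtain Theorem~\ref{thm:dace} from the following stronger
statement.

\begin{theorem}\label{thm:new}
With probability at least $1-\eta-\delta$,
\[
\|\C_e-\C\|_2\le\tfrac13R_*L+\sqrt{2\sigma_*^2L},
\]
where
\begin{align*}
R_*&=\max_{i\in[n]}\left[\frac{7\|\x_i\|_2^2}{n}
 +\Big(1+2\log\frac n\eta\Big)\frac{6\|\x_i\|_1^2}{nm\alpha^2}\right],\\
\sigma_*^2&=\sum_{i=1}^n\left[\frac{5\|\x_i\|_2^4}{n^2m(1-\alpha)}
 +\frac{2\|\x_i\|_1^2\|\x_i\|_2^2}{n^2m(m-1)\alpha(1-\alpha)}\right]
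 +\left\|\sum_{i=1}^n\frac{\|\x_i\|_1^2\,\x_i\x_i^T}{n^2m\alpha}\right\|_2 .
\end{align*}
Moreover, $R_*\le R$ and $\sigma_*^2\le\sigma^2$.
\end{theorem}

Appendix~\ref{app:prelim} states three lemmas and the general inequalities that
we cite. Appendix~\ref{app:proofs} contains all proofs.

\begin{remark}
The variance bound in~\cite{dace} uses five matrix moment identities, three of
them quartic, and the cancellations among 22 terms. Here they are replaced by
one increment, Eq.~\eqref{eq:delta}, and the mean and variance of one scalar
sum. The range bound in~\cite{dace} uses a Bernstein estimate for each
coordinate, a union bound over coordinates, and an eigenvalue perturbation
argument. Here it is a single application of McDiarmid's inequality. No lemma
of~\cite{dace} is used.
\end{remark}

\begin{remark}
The probabilities in Eq.~\eqref{eq:p} enter the proof only through the three
bounds in Eq.~\eqref{eq:three}. The argument therefore applies to any
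probabilities that are positive on the support of each $\x_i$, with the
corresponding values of $a$, $\beta$, and $\rho$.
\end{remark}

\begin{corollary}\label{cor:explicit}
Suppose that $\|\x_i\|_2\le\tau$ and $\|\x_i\|_1\le\varphi\|\x_i\|_2$ for all
$i$, and fix $\alpha$. With probability at least $1-\eta-\delta$,
\[
\|\C_e-\C\|_2=\widetilde O\left(\frac{\tau^2}{n}+\frac{\tau^2\varphi^2}{nm}
+\tau\varphi\sqrt{\frac{\|\C\|_2}{nm}}
+\tau\sqrt{\frac{\Tr\C}{nm}}
+\frac{\tau\varphi}{m}\sqrt{\frac{\Tr\C}{n}}\right),
\]
where $\widetilde O$ omits factors logarithmic in $n$, $d$, $1/\eta$, and
$1/\delta$.
\end{corollary}

Since $\Tr\C\le\min\{\tau^2,d\|\C\|_2\}$, this contains both branches
of~\cite[Corollary~1]{dace}.

\section{Conclusion}

The error bound for DACE follows from measuring how much one draw can change
the estimate. The mean square change gives the matrix variance, and the
worst-case change gives the range. This proves the theorem of~\cite{dace} in
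full and tightens it, with no modification of the algorithm.

\appendices

\section{Preliminaries}\label{app:prelim}

For one vector $\x$, with the conventions of Section~\ref{sec:method}, put
\[
q_k=\frac{x_k^2}{p_k},\qquad a=\frac{\|\x\|_1^2}{\alpha},\qquad
\beta=\frac{\|\x\|_2^2}{1-\alpha},\qquad \rho=\frac{\|\x\|_1}{\alpha}.
\]
Bounding $p_k$ below by one of the two terms in Eq.~\eqref{eq:p} gives
\begin{equation}\label{eq:three}
\sum_kq_k\le a,\qquad q_k\le\beta,\qquad \frac{|x_k|}{p_k}\le\rho .
\end{equation}
Note that $a\le\rho^2$. Since $N_k$ is binomial, $\E\,y_k=x_k$ and
$\Var y_k\le q_k/m$. Hence
\begin{equation}\label{eq:y}
\E\|\y\|_2^2\le\|\x\|_2^2+\frac am .
\end{equation}

\begin{lemma}[Variance]\label{lem:var}
\[
\E(\M-\x\x^T)^2\preceq\frac am\,\x\x^T
+\left(\frac{5\beta\|\x\|_2^2}{m}+\frac{2a\beta}{m(m-1)}\right)\I .
\]
\end{lemma}

\begin{lemma}[Range]\label{lem:range}
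For $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
\|\M-\x\x^T\|_2\le7\|\x\|_2^2+\frac{6(1+2\ell)\rho^2}{m}.
\]
\end{lemma}

\begin{lemma}[Summation]\label{lem:bern}
Let $\A_1,\dots,\A_n$ be independent symmetric $d\times d$ random matrices with
mean zero, each taking finitely many values. Let $r,v>0$ satisfy
$\sum_i\Pr(\|\A_i\|_2>r)\le\eta$ and $\|\sum_i\E\A_i^2\|_2\le v$. Then
$\|\sum_i\A_i\|_2\le rL/3+\sqrt{2vL}$ with probability at least
$1-\eta-\delta$.
\end{lemma}

We cite only the following two general results. All random variables in them
may be assumed to take finitely many values.

\begin{theorem}[{\cite[Theorems~3.1 and~6.2]{blm}}]\label{thm:scalar}
Let $F$ be a real function of independent variables $t_1,\dots,t_m$.
\begin{itemize}
\item[(i)] (Efron--Stein) If $F_j$ is any function of the variables other than
$t_j$, then $\Var F\le\sum_{j=1}^m\E(F-F_j)^2$.
\item[(ii)] (McDiarmid) If changing one variable changes $F$ by at most $c$,
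then $\Pr(F>\E F+\epsilon)\le\exp(-2\epsilon^2/(mc^2))$ for $\epsilon>0$.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Proposition~3.1 and Lemma~3.4]{tropp}}]\label{thm:laplace}
For independent symmetric random matrices $\B_i$, any $\theta>0$, and any real
$\epsilon$,
\[
\Pr\Big(\lambda_{\max}\Big(\sum_i\B_i\Big)\ge\epsilon\Big)
\le e^{-\theta\epsilon}\,\Tr\exp\Big(\sum_i\log\E\,e^{\theta\B_i}\Big).
\]
\end{theorem}

\section{Theoretical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:unbiased}}

\begin{proof}
The multinomial counts satisfy $\E N_kN_l=m(m-1)p_kp_l$ for $k\ne l$, and
$\E N_k^2=mp_k(1+(m-1)p_k)=mp_k/b_k$. Thus Eq.~\eqref{eq:counts} says that
$M_{kl}=x_kx_l\,N_kN_l/\E[N_kN_l]$ for all $k$ and $l$. Its mean is $x_kx_l$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
Fix a unit vector $\u$. Let $\N'$ count the first $m-1$ draws, and let $s=t_m$,
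which is independent of $\N'$. Set
\[
\D=m\big[\M(\N'+\e_s)-\M(\N')\big],
\]
where both matrices are given by Eq.~\eqref{eq:counts} with the same $m$, $p_k$,
and $b_k$. Apply Theorem~\ref{thm:scalar}(i) to each coordinate of $\M\u$,
taking for $F_j$ that coordinate of $\M(\N-\e_{t_j})\u$. The $m$ draws
contribute equally, so
\begin{equation}\label{eq:es}
\u^T\E(\M-\x\x^T)^2\u=\sum_k\Var\,(\M\u)_k\le\frac1m\,\E\|\D\u\|_2^2 .
\end{equation}

Let $y_l'=x_lN_l'/((m-1)p_l)$, so that $\y'$ is the analogue of $\y$ for $m-1$
draws. By Eq.~\eqref{eq:counts}, $\D$ vanishes outside row and column $s$, and
\begin{equation}\label{eq:delta}
\Delta_{sl}=\Delta_{ls}=\frac{x_s}{p_s}\,y_l'\quad(l\ne s),\qquad
\Delta_{ss}=\frac{x_s}{p_s}\,b_sx_s(2N_s'+1).
\end{equation}
Hence $(\D\u)_l=(x_s/p_s)u_sy_l'$ for $l\ne s$, and $(\D\u)_s=(x_s/p_s)\xi_s$,
where
\[
\xi_k=\sum_{l\ne k}u_ly_l'+b_kx_ku_k(2N_k'+1).
\]
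Average over $s$, and use $q_k\le\beta$ and Eq.~\eqref{eq:y} for $m-1$ draws:
\begin{equation}\label{eq:split}
\E\|\D\u\|_2^2\le\sum_kq_k\big(u_k^2\,\E\|\y'\|_2^2+\E\,\xi_k^2\big)
\le\beta\|\x\|_2^2+\frac{a\beta}{m-1}+\sum_kq_k\,\E\,\xi_k^2 .
\end{equation}

For fixed $k$, the variable $\xi_k$ is a constant plus $m-1$ independent terms,
one for each draw. A draw $l\ne k$ contributes $u_lx_l/((m-1)p_l)$, and a draw
equal to $k$ contributes $2b_kx_ku_k$. Bounding the variance of each term by
its second moment, and using Eq.~\eqref{eq:b} in both lines, we get
\begin{align*}
\E\,\xi_k&=\sum_{l\ne k}x_lu_l+(2-b_k)x_ku_k=\x^T\u+(1-b_k)x_ku_k,\\
\Var\xi_k&\le\sum_{l\ne k}\frac{q_lu_l^2}{m-1}+4b_k(1-b_k)x_k^2u_k^2
\le\frac{\beta}{m-1}+x_k^2u_k^2 .
\end{align*}
Since $0\le b_k\le1$ and $|\x^T\u|\le\|\x\|_2$, it follows that
\[
\E\,\xi_k^2\le\Big[(\x^T\u)^2+\frac{\beta}{m-1}\Big]
+\Big[2\|\x\|_2|x_ku_k|+2x_k^2u_k^2\Big].
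\]
Multiply by $q_k$ and sum. Use $\sum_kq_k\le a$ on the first bracket. Use
$q_k\le\beta$ and $\sum_k|x_ku_k|\le\|\x\|_2$ on the second. This gives
\[
\sum_kq_k\,\E\,\xi_k^2\le a(\x^T\u)^2+\frac{a\beta}{m-1}+4\beta\|\x\|_2^2 .
\]
Substituting into Eqs.~\eqref{eq:split} and~\eqref{eq:es} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:range}}

\begin{proof}
By Eq.~\eqref{eq:est}, $|M_{kl}|\le2|y_ky_l|$ for all $k,l$. So
$\|\M\|_2\le\|\M\|_F\le2\|\y\|_2^2$. Changing one draw changes $\|\y\|_2$ by at
most $2\rho/m$, and Eq.~\eqref{eq:y} gives
$\E\|\y\|_2\le\|\x\|_2+\rho/\sqrt m$. By Theorem~\ref{thm:scalar}(ii), with
probability at least $1-e^{-\ell}$,
\[
\|\y\|_2\le\|\x\|_2+\frac{\rho}{\sqrt m}+\rho\sqrt{\frac{2\ell}{m}},
\quad\text{and so}\quad
\|\y\|_2^2\le3\|\x\|_2^2+\frac{3(1+2\ell)\rho^2}{m}.
\]
Now use $\|\M-\x\x^T\|_2\le2\|\y\|_2^2+\|\x\|_2^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bern}}

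\begin{proof}
Put $\epsilon=rL/3+\sqrt{2vL}$, $\theta=\big(r/3+\sqrt{v/(2L)}\big)^{-1}$, and
$g=\theta^2/(2(1-\theta r/3))$. Then $\theta r<3$ and $gv=\theta\sqrt{vL/2}$,
so that $\theta\epsilon-gv=L$.

For $w\le\theta r$ we have $e^w\le1+w+w^2/(2(1-\theta r/3))$. For $w\le0$ this
follows from $e^w\le1+w+w^2/2$, and for $w>0$ from the exponential series and
$k!\ge2\cdot3^{k-2}$. Taking $w=\theta\min\{\lambda,r\}$, for which
$w\le\theta\lambda$ and $w^2\le\theta^2\lambda^2$, we obtain
\[
e^{\theta\min\{\lambda,r\}}\le1+\theta\lambda+g\lambda^2\qquad(\lambda\in\R).
\]
Form $\B_i$ from $\A_i$ by replacing each eigenvalue $\lambda$ with
$\min\{\lambda,r\}$. Then $e^{\theta\B_i}\preceq\I+\theta\A_i+g\A_i^2$. Since
$\E\A_i=\mathbf0$, and $\log\H\preceq\H-\I$ for positive definite $\H$, we have
$\log\E\,e^{\theta\B_i}\preceq g\,\E\A_i^2$. Theorem~\ref{thm:laplace} gives
\[
\Pr\Big(\lambda_{\max}\Big(\sum_i\B_i\Big)\ge\epsilon\Big)
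\le d\,e^{-\theta\epsilon+gv}=\frac\delta2 .
\]
The same bound holds for the capped versions of the matrices $-\A_i$. With
probability at least $1-\eta$, all $\|\A_i\|_2\le r$, and then neither cap
changes any matrix. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:dace} and~\ref{thm:new}}

\begin{proof}
The matrices $\A_i=(\M_i-\x_i\x_i^T)/n$ are independent, have mean zero by
Theorem~\ref{thm:unbiased}, and sum to $\C_e-\C$. Lemma~\ref{lem:var} gives
$\|\sum_i\E\A_i^2\|_2\le\sigma_*^2$. Lemma~\ref{lem:range} with
$\ell=\log(n/\eta)$ gives $\Pr(\|\A_i\|_2>R_*)\le\eta/n$. Lemma~\ref{lem:bern}
with $r=R_*$ and $v=\sigma_*^2$ is then the bound of Theorem~\ref{thm:new}.

It remains to compare the parameters. Since $\log(2d)\ge1$, we have
$1+2\ell\le(1+\ell)^2\le\log^2(2nd/\eta)$, so $R_*\le R$. Since $m\ge2$ and
$\alpha<1$,
\[
\frac{2}{m(m-1)}=\frac2{m^2}+\frac{2}{m^2(m-1)}\le\frac2{m^2}+\frac{4}{m^3\alpha}.
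\]
Together with $5\le9$, this gives $\sigma_*^2\le\sigma^2$ term by term.
Theorem~\ref{thm:dace} follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}

\begin{proof}
We have $\|\x_i\|_1^2\le\varphi^2\tau^2$ and $\sum_i\|\x_i\|_2^2=n\Tr\C$.
Therefore
\[
R_*\le\frac{\tau^2}{n}\left(7+\frac{6\varphi^2(1+2\log(n/\eta))}{m\alpha^2}\right),
\qquad
\sigma_*^2\le\frac{\tau^2\Tr\C}{nm(1-\alpha)}\left(5+\frac{2\varphi^2}{(m-1)\alpha}\right)
+\frac{\tau^2\varphi^2\|\C\|_2}{nm\alpha}.
\]
Substitute these bounds into Theorem~\ref{thm:new}.
\end{proof}

\end{document}
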